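# Class Capacity and Asymptotically Optimal Sigmoid Parameter for the Positive Neurons of Fuzzy-Rough Cognitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a fuzzy-rough cognitive network (FRCN) with $N$ decision classes, $N$ positive neurons compete through a sigmoid with parameter $\lambda$. Simulations with the customary value $\lambda=5$ suggest that, with many classes, the competition usually ends without a winner. We ask how much a better choice of $\lambda$ can help. Let $V(N,\lambda)$ be the proportion of initial vectors in $[0,1]^N$ for which the differences between the positive neurons do not die out. We prove that $V\le 3^N/(N-1)!$ for every $\lambda$, and that $V=0$ when $N\ge e^\lambda$. The capacity $e^\lambda$ is asymptotically sharp as $\lambda\to\infty$. For $N\to\infty$ and fixed $\varepsilon>0$, we determine $V$ up to a factor $1+o(1)$, uniformly in $\lambda\ge(1+\varepsilon)\ln N$. The best parameter is $(1+1/w)\ln N+o(1)\approx4.591\ln N$, where $we^w=1/e$, and it gives $V=\exp\big((w+o(1))N/\ln N\big)/N!$.

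**Keywords:** fuzzy-rough cognitive network; fuzzy cognitive map; winner-take-all; basin of attraction; synchronization

## 1. Introduction

Fuzzy cognitive maps [1] are recurrent networks whose neurons and weights have a meaning in the modelled problem. Their behaviour depends strongly on the parameter $\lambda$ of the sigmoid. If it is small, every input leads to the same fixed point [2], so a classifier of this kind needs a sufficiently steep sigmoid.

Fuzzy-rough cognitive networks, due to Nápoles et al. [3], are such classifiers. Their weights are prescribed, and $\lambda=5$ is used whatever the number $N$ of classes. Concepción et al. [4] showed that the negative and boundary neurons forget their initial values. In the long run, therefore, only the positive neurons can carry information about the classified object.

The closest work to ours is Harmati's study [5] of the fixed points and bifurcations of the positive neurons. On a grid of step $0.1$ and with $\lambda=5$, he found that a fixed point with a single winner attracts $48.77\%$ of the initial vectors for $N=4$, but only $0.03\%$ for $N=8$. Winner selection can be made reliable in other architectures, for instance with auxiliary inhibitory neurons [6]. In an FRCN, however, $\lambda$ is the only adjustable quantity in the competition. This raises a question that, to our knowledge, has not been considered: *how many classes can a given $\lambda$ support, and which $\lambda$ is best for a given number of classes?*

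The contributions of this paper are the following. First, all neurons that are not initially maximal merge in the limit, so the runner-up is never remembered (Theorem 3). Second, the proportion of initial vectors that keep a winner is at most $3^N/(N-1)!$, whatever $\lambda$ is (Theorem 4). Third, this proportion is exactly zero for $N\ge e^\lambda$, and this bound on $N$ is asymptotically sharp (Theorem 5). Finally, for $N\to\infty$ we obtain an asymptotic formula for the proportion when $\lambda\ge(1+\varepsilon)\ln N$ (Theorem 6), and we optimize over all $\lambda>0$ (Theorem 7). The optimum grows like $4.591\ln N$, so a steeper sigmoid is not always better.

Section 2 describes the model, and Section 3 collects the tools taken from the literature. Section 4 contains general results on the dynamics. Section 5 treats the different ranges of $\lambda$. Section 6 draws the consequences for classification, and Section 7 concludes.

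## 2. Fuzzy-Rough Cognitive Networks

### 2.1. The Positive Neurons

An FRCN has positive, negative, boundary and decision neurons [3]. A positive neuron receives weight $1$ from itself, weight $-1$ from every other positive neuron, and no other input. With
$$f(t)=\frac1{1+e^{-\lambda t}},\qquad S(x)=\sum_{i=1}^Nx_i,$$
the positive neurons evolve on $Q=[0,1]^N$ by $x^{k+1}=F(x^k)$, where
$$F_i(x)=f\big((Wx)_i\big)=f\big(2x_i-S(x)\big).\tag{1}$$
We call $2x_i-S(x)$ the *input* of neuron $i$. Throughout, $N\ge3$ and $\lambda>0$. The symmetric weight matrix $W$ has eigenvalues $2$ and $2-N$, so it is invertible.

For $x\in Q$ we use the following quantities:

- $h(x)$ is the highest coordinate;
- $r(x)$ is the highest minus the lowest coordinate;
- $g(x)$ is the highest minus the second highest coordinate (zero in case of a tie);
- $d(x)=S(x)-2h(x)$ is the *deficit* of the leader against all the others together.

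**Definition 1.** A vector $x\in Q$ *synchronizes* if $r(F^k(x))\to0$. We write $V(N,\lambda)$ for the volume of the set of vectors that do not synchronize. We write $V_1(N,\lambda)$ for the volume of the set of vectors converging to a fixed point with one higher and $N-1$ equal lower coordinates (type $FP_1$ in [5]).

The simulations of [5] estimate $V_1$. Clearly $V_1\le V$. The quantity $V$ also counts trajectories that keep a winner while oscillating.

### 2.2. Preliminary Results

The map $F$ preserves strict inequalities and equalities between coordinates [4]. A fixed point has equal coordinates if $\lambda\le2$ [4], and it always has at most two different coordinate values [5].

We have $f(-t)=1-f(t)\le e^{-\lambda t}$ and $f'=\lambda f(1-f)\le\min\{\lambda f,\lambda/4\}$. Hence, for $y=F(x)$,
$$h(y)=f(-d(x))\le e^{-\lambda d(x)},\qquad d(y)\ge(N-1)f(-S(x))-h(y),\tag{2}$$
$$r(y)\le2\lambda h(y)\,r(x),\qquad r(y)\le\tfrac\lambda2\,r(x).\tag{3}$$
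The last inequality is strict if $r(x)>0$.

The inputs of two different neurons have a nonpositive sum, and the input of neuron $j\ne1$ is at most $x_j-x_1$. Thus
$$y_j\le1-y_1,\qquad y_j\le e^{-\lambda(x_1-x_j)}\qquad(j\ne1).\tag{4}$$

## 3. Mathematical Background

### 3.1. Convergence to Orbits of Period at Most Two

**Theorem 1** (Łojasiewicz inequality, see [7]). *If $E$ is real analytic near $p$, there are $C>0$ and $\theta\in(0,1)$ such that $|E(z)-E(p)|^\theta\le C\|\nabla E(z)\|$ near $p$.*

The next lemma is essentially known. Marcus and Westervelt [8] showed that attractors of symmetric networks have period at most two, and Koiran [9] proved convergence under mild additional hypotheses. We need it for every parameter value, so we include the standard argument based on Theorem 1 (cf. [7]).

**Lemma 1.** *For every $x^0\in Q$, the limits $x=\lim x^{2k}$ and $y=\lim x^{2k+1}$ exist. They satisfy $y=F(x)$ and $x=F(y)$.*

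**Proof.** Let $\Gamma'=f^{-1}$ on $(0,1)$, so that $\Gamma''\ge4/\lambda$. The function
$$E(x,y)=-x^TWy+\sum_i\big(\Gamma(x_i)+\Gamma(y_i)\big)$$
is symmetric and analytic, and $E(x,\cdot)$ is minimal at $F(x)$. For $k\ge1$, the points $x^k$ stay in a compact subset of $(0,1)^N$. Put $E_k=E(x^k,x^{k+1})$ and $\Delta_k=\|x^{k+1}-x^{k-1}\|$. Then
$$E_k-E_{k+1}\ge\tfrac2\lambda\Delta_{k+1}^2,\qquad\nabla E(x^k,x^{k+1})=\big(W(x^{k-1}-x^{k+1}),0\big).$$

Let $e_k=E_k-\lim_j E_j\ge0$. If some $e_k$ vanishes, then $\Delta_k$ is eventually zero. Otherwise, cover the accumulation points of $(x^k,x^{k+1})$ by finitely many neighbourhoods from Theorem 1. This gives $e_k^\theta\le C\Delta_k$ for large $k$. By concavity, for some $c>0$,
$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\ge c\,\frac{\Delta_{k+1}^2}{\Delta_k}\ge c\,(2\Delta_{k+1}-\Delta_k).$$
Summation gives $\sum\Delta_k<\infty$, so both subsequences converge. ∎

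We call $(x,y)$ the *limit pair* of $x^0$. Applying the strict form of (3) twice to this pair shows that **every vector synchronizes if $\lambda\le2$**.

### 3.2. Unstable Orbits

**Theorem 2** ([10], Theorem 2). *Let $T:\mathbb R^N\to\mathbb R^N$ be $C^1$ with everywhere invertible Jacobian. The points whose iterates converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one form a null set.*

Since $W$ is invertible, the theorem applies to $T=F^2$.

## 4. General Results on the Dynamics of Positive Neurons

The sigmoid is not convex, but it acts like a convex function on the inputs that can occur together.

**Lemma 2.** *If $x\in Q$, $x_i>x_j>x_l$ and $y=F(x)$, then*
$$\frac{y_i-y_j}{y_j-y_l}>\frac{x_i-x_j}{x_j-x_l}.$$

**Proof.** Let $a>b>c$ be the three inputs. Since $a+b\le0$, we have $b<0$ and $|t|\le|b|$ on $[b,a]$. The function $f'$ is even and strictly decreasing in $|t|$. So its mean over $[b,a]$ is at least $f'(b)$, while its mean over $[c,b]$ is less than $f'(b)$. As $(a-b)/(b-c)=(x_i-x_j)/(x_j-x_l)$, the claim follows. ∎

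This extends the two-value property of [5] from fixed points to all limits, and it identifies the two groups.

**Theorem 3.** *Let $x^0\in Q$ have limit pair $(x,y)$. If $x^0_j$ and $x^0_l$ are both smaller than $h(x^0)$, then $x_j=x_l$ and $y_j=y_l$.*

**Proof.** Let $x^0_i=h(x^0)$ and suppose that $x_j>x_l$. Then $x^0_i>x^0_j>x^0_l$. By Lemma 2, the positive ratio $(x^k_i-x^k_j)/(x^k_j-x^k_l)$ increases with $k$. Hence $x_i>x_j>x_l$ in the limit. Two more applications of Lemma 2 show that the ratio is larger at $F^2(x)$ than at $x$, although $F^2(x)=x$. Thus $x_j=x_l$, and so $y_j=y_l$. ∎

Next we give two sufficient conditions for synchronization.

**Lemma 3.** *If $N\ge4\lambda+6$ and $r(x)\le1/(2\lambda)$, then $x$ synchronizes.*

**Proof.** Let $y=F(x)$ and $z=F(y)$. The inputs at $x$ differ by at most $1/\lambda$, and $(\ln f)'\le\lambda$. So every $y_i$ is at least $h(y)/e$, and $d(y)\ge(N/e-2)h(y)$. By (2), (3) and $te^{-at}\le1/(ea)$,
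$$r(z)\le4\lambda^2h(y)\,e^{-\lambda(N/e-2)h(y)}\,r(x)\le\frac{4\lambda}{N-2e}\,r(x).$$
The factor is less than one, so the estimate can be iterated. ∎

**Lemma 4.** *For $a>-1$ and $c>0$,*
$$\operatorname{vol}\{x\in Q:d\le a\}\le\frac{(1+a)^N}{(N-1)!},\qquad\operatorname{vol}\{x\in Q:d+g\le c\}\le\binom N2\frac{c^{N-2}}{(N-2)!}.$$
*As $N\to\infty$, the ratio of the two sides of the first inequality tends to one, uniformly for $|a|\le1/4$.*

**Proof.** The second inequality holds because $d+g$ is the sum of the $N-2$ lowest coordinates.

For the first, consider the nonnegative vectors with $x_1\le1$ and $x_2+\dots+x_N\le x_1+a$. They form a set of volume $\big((1+a)^N-\max\{a,0\}^N\big)/N!$. The part where $x_1$ is maximal is one of the $N$ congruent pieces of $\{x\in Q:d\le a\}$, which gives the inequality.

Now let $|a|\le1/4$. In the remaining part, some $x_j$ lies in $(x_1,2]$, and the other $N-2$ coordinates sum to at most $1/4$. That part has volume at most $2N\,4^{2-N}/(N-2)!$, which is negligible compared with $(3/4)^N/N!$. ∎

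**Theorem 4.** *If $N\ge8$, every $x\in Q$ with $d(x)\ge2$ synchronizes, whatever $\lambda$ is. For all $N\ge3$ and $\lambda>0$,*
$$V(N,\lambda)\le\frac{3^N}{(N-1)!}.$$

**Proof.** We may assume $\lambda>2$. Let $N\ge8$, $d(x)\ge2$, $y=F(x)$ and $z=F(y)$. Then $r(y)\le h(y)\le e^{-2\lambda}\le1/(2\lambda)$. If $N\ge4\lambda+6$, Lemma 3 applies to $y$.

Otherwise,
$$\lambda S(y)\le\lambda(4\lambda+6)e^{-2\lambda}\le28e^{-4}<0.52,\qquad h(z)\le f(h(y))\le\tfrac12+\tfrac\lambda4e^{-2\lambda}<0.51.$$
By (2), $d(z)\ge7/(1+e^{0.52})-0.51>2$. By (3), $r(z)\le\lambda^2e^{-2\lambda}r(x)\le4e^{-4}r(x)$. Iterating these two estimates proves synchronization.

The volume bound follows from Lemma 4 for $N\ge8$. For $N\le7$ it exceeds one. ∎

## 5. Dependence on the Sigmoid Parameter

### 5.1. $\lambda\le\ln N$

**Theorem 5.**

*(a) If $N\ge e^\lambda$, then $V(N,\lambda)=0$.*

*(b) If $\lambda\ge3$ and $N-1\le e^{\lambda-2/\lambda}\big(1-\lambda^{-2}-2\lambda^{-1}\ln\lambda\big)$, then $V(N,\lambda)>0$.*

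*Hence, as $\lambda\to\infty$, the largest $N$ with $V(N,\lambda)>0$ is $e^\lambda\big(1-O(\lambda^{-1}\ln\lambda)\big)$.*

**Proof.** (a) We may assume $\lambda>2$, so $N\ge8$. Suppose that $V>0$. Almost every initial vector has a unique maximum. By Lemma 1 and Theorems 2 and 3, there is then a limit pair which, after relabelling, has the form
$$x=(u,v,\dots,v),\qquad y=(u',v',\dots,v'),\qquad u>v,\quad u'>v',$$
and for which the Jacobian of $F^2$ has spectral radius at most one. With $n=N-1$ and $m=N-3$,
$$u'=f(u-nv),\quad v'=f(-u-mv),\quad u=f(u'-nv'),\quad v=f(-u'-mv').\tag{5}$$
In particular $v,v'<1/2$. The Jacobians of $F^2$ at $x$ and $y$ have the same eigenvalues, so we may assume $v\ge v'$. Then $u\ge u'$, because (5) gives
$$\big(f^{-1}(u)+u\big)-\big(f^{-1}(u')+u'\big)=n(v-v').$$

Let $D_x=\operatorname{diag}(\lambda x_i(1-x_i))$, and define $D_y$ likewise. The Jacobian $D_xWD_yW$ is similar to the symmetric matrix $D_x^{1/2}WD_yWD_x^{1/2}$. The Rayleigh quotient of this matrix at $(0,1,\dots,1)$ gives
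$$\beta\,(n\alpha'+m^2\beta')\le1,\tag{6}$$
where $\alpha'=\lambda u'(1-u')$, $\beta=\lambda v(1-v)$ and $\beta'=\lambda v'(1-v')$.

Put $b=m\beta'$ and $A=\lambda mv'=b/(1-v')$. Since $\beta'\le\beta$, (6) implies $b\le1$. By (5),
$$v=\frac1{1+e^{\lambda u'+A}}.\tag{7}$$
We obtain a contradiction in each of three cases.

*Case 1: $u'\le1/2$.* The function $f'$ increases on $(-\infty,0]$, so
$$u'-v'\le2\alpha'(u-v)\le\lambda\alpha'(u'-v').$$
Hence $\lambda\alpha'\ge1$. Also $v'(1-v')=b/(\lambda m)\le1/10$, so $v'<0.113$ and $A\le1.13\,b$. Multiply (6) by $\lambda/\beta=2+2\cosh(\lambda u'+A)$, and use $\lambda>2$ and $e^{\lambda u'}\le\sqrt N$. This yields
$$n+2mb\le3+\sqrt N\,e^{1.13\,b}.$$
For $N\ge8$ the inequality fails at $b=0$, since $N-1>3+\sqrt N$. It fails at $b=1$, since $3N-7>3+3.1\sqrt N$. Its left side is linear and its right side is convex, so it fails on all of $[0,1]$.

*Case 2: $u'>1/2$ and $\lambda\le4$.* Let
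$$\psi(t)=2\lambda t+\ln\frac{1-t}t,\qquad H(\lambda)=\max_{1/2\le t<1}\psi(t).$$
Up to the factor $\lambda$, $\psi$ is the function used for fixed points in [4,5]. By (5),
$$\psi(v)+\psi(v')=\psi(u)+\psi(u')\le2H(\lambda).$$
For $0<t\le1/2$ we have $1-t\ge e^{-\lambda t}$, that is, $t(1-t)\ge e^{-\psi(t)}$. So (6) gives $1\ge m^2\beta\beta'\ge(m\lambda)^2e^{-2H(\lambda)}$, and therefore
$$H(\lambda)\ge\ln\big(\lambda(e^\lambda-3)\big).$$
The left side is a maximum of affine functions of $\lambda$, hence convex. The right side is concave. The inequality fails at both ends of $[2,4]$:
$$H(2)=2<2.17<\ln\big(2(e^2-3)\big),$$
$$H(4)=4+2\sqrt2-\ln(3+2\sqrt2)<5.07<5.32<\ln\big(4(e^4-3)\big).$$
So it fails on the whole interval.

*Case 3: $u'>1/2$ and $\lambda>4$.* Now $N\ge55$. Put $s=nv$. By (5), $s<u<1$, so $v'\le v<1/54$ and $A\le54/53$. The left side of (6) equals $\lambda s(1-v)\big(\alpha'+\frac mn(1-v')A\big)$. Since $(53/54)^2(52/54)>0.9$, we obtain
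$$\lambda s(\alpha'+A)<1.12.\tag{8}$$
We have $1-u'\ge f(-1)\ge1/(N+1)$. Together with (7) and $\lambda\le\ln N$, this gives
$$A=\ln\frac{n-s}s-\lambda+\lambda(1-u')\ge\ln\frac1s+\ln\Big(1-\frac2N\Big)+\frac4{N+1}\ge\ln\frac1s.$$
In particular $s>1/3$.

If $s\le1/2$, concavity of $s\ln(1/s)$ gives $\lambda sA\ge2\ln2$, contradicting (8).

If $s>1/2$, put $\tau=\lambda(1-s)$. Concavity gives $s\ln(1/s)\ge(1-s)\ln2$, while $\alpha'=f'(u-s)\ge f'(1-s)\ge\lambda e^{-\tau}/4$. Hence
$$\lambda s(\alpha'+A)\ge2e^{-\tau}+\tau\ln2\ge(e^{1-\tau}+\tau)\ln2\ge2\ln2,$$
which again contradicts (8). This proves (a).

(b) For $\lambda\ge3$ we have $e^{2/\lambda-\lambda}\le\lambda^{-2}$. Consider the box in $Q$ given by
$$x_1\ge1-\lambda^{-2},\qquad x_j\le e^{2/\lambda-\lambda}\quad(j\ge2).$$
On it $x_1-x_j\ge1-2\lambda^{-2}$, so $F_j(x)\le e^{2/\lambda-\lambda}$ by (4). The hypothesis gives $-d(x)\ge2\lambda^{-1}\ln\lambda$, so $1-F_1(x)\le\lambda^{-2}$. The box is thus invariant. It has positive volume, and none of its points synchronizes. ∎

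For $\lambda=5$, a winner can survive on a set of positive volume if $N\le32$, and it cannot if $N\ge149$.

### 5.2. $\lambda\ge(1+\varepsilon)\ln N$

Write $L=\ln N$. To motivate the next theorem, suppose that the leader is close to $1$ and the other neurons are small, with sum $\sigma$. After one step the leader is about $f(1-\sigma)$ and the others are almost zero. After two steps the leader has recovered, and the others sum to about $Ne^{-\lambda f(1-\sigma)}$. The border of the basin should therefore be given by
$$\lambda f(1-\sigma)=\ln(N/\sigma).\tag{9}$$
The proof locates this border to within $o(1/N)$, which is the accuracy needed to compute an $N$-dimensional volume.

**Theorem 6.** *Fix $0<\varepsilon\le1$. For all sufficiently large $N$ and all $\lambda\ge(1+\varepsilon)\ln N$, Equation (9) has a unique solution $\sigma\in[1/2,2]$. As $N\to\infty$, uniformly in these $\lambda$,*
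$$V_1(N,\lambda)\sim V(N,\lambda)\sim\frac{\sigma^N}{(N-1)!}.$$

**Proof.** All estimates below hold for $N$ larger than a bound depending only on $\varepsilon$.

*Step 1: the threshold.* For $\sigma\in[1/2,2]$ put $\ell=\ln(N/\sigma)$ and $c=\lambda/\ell$. Then $c\ge1+\varepsilon/2$, and (9) is equivalent to
$$\sigma=1+\frac1\lambda\ln\Big(\frac\lambda\ell-1\Big)=1+\frac{\varphi(c)}\ell,\qquad\varphi(c)=\frac{\ln(c-1)}c.\tag{10}$$
The function $\varphi$ is bounded on $[1+\varepsilon/2,\infty)$, so the right side is $1+O(1/L)$. Its derivative in $\sigma$ is $1/(\sigma\ell(\lambda-\ell))=O(L^{-2})$. Thus there is a unique solution, and $d_*=\sigma-1=O(1/L)$.

Let $q=f(-d_*)=\ell/\lambda$, so that $1-q\ge\varepsilon/3$. We have
$$\lambda f(-d_*\pm t)=\frac{\ell}{q+(1-q)e^{\mp\lambda t}}.$$
For $0\le t\le3$, use $e^{\lambda t}\ge1+t$ and $e^{-\lambda t}\le1-t/4$. The two values are then at most $\ell(1-\varepsilon t/12)$ and at least $\ell(1+\varepsilon t/12)$. With $\kappa=\varepsilon/13$, this gives
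$$\lambda f(-d_*-t)\le\ell-\kappa Lt,\qquad\lambda f(-d_*+t)\ge\ell+\kappa Lt\qquad(0\le t\le3).\tag{11}$$

Set $\eta=\varepsilon/8$ and $\delta=1/(N\sqrt L)$, and note that $1/N\le\kappa L\delta/2$. Since $(1-3\eta)(1+\varepsilon)\ge1+\varepsilon/4$, we have, uniformly in $\lambda$,
$$N\lambda e^{-\lambda(1-3\eta)}\to0,\qquad N\lambda e^{-\lambda(2-3\eta)}\le\frac1N,\qquad\lambda e^{-\lambda\eta/2}\to0.\tag{12}$$

Define
$$G=\{x\in Q:\ g(x)\ge1-\eta,\ d(x)\ge-\eta\}.$$
Let $x\in G$, say with $x_1$ maximal. Put $y=F(x)$, $z=F(y)$ and $s=y_2+\dots+y_N$. For $j\ge2$, the input of neuron $j$ at $x$ is $-d(x)-2(x_1-x_j)\le-(2-3\eta)$. By (12) and (4),
$$y_1=f(-d(x)),\qquad\lambda s\le\frac1N,\qquad f(-y_1-s)\le z_j\le1-z_1\le e^{-\lambda y_1+1/N}.\tag{13}$$

*Step 2: if $x\in G$ and $t=d(x)-d_*\ge\delta$, then $x$ synchronizes.* By Theorem 4, it suffices to find an iterate with deficit at least $2$. So assume $d(x)<2$, which gives $t\le3$. Let $C_0=1+\ln(2/\eta)$. If $\lambda y_1\le C_0$, then (13) gives
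$$d(z)\ge\frac{N-1}{1+e^{C_0+1}}-1\ge2,$$
and we are done.

Otherwise (13) gives $g(z)\ge1-\eta$. By (11), $\lambda(y_1+s)\le\ell-\kappa Lt/2$. Therefore
$$1+d(z)\ge\frac{N-1}{1+(N/\sigma)e^{-\kappa Lt/2}}\ge\frac{\sigma(1-1/N)}{2/N+e^{-\kappa Lt/2}}\ge\sigma(1+4t)\ge\sigma+2t.$$
For the third inequality, observe that $L\delta\to0$ and $NL\delta\to\infty$, so
$$(1+4t)\Big(\frac2N+e^{-\kappa Lt/2}\Big)\le\frac{26}N+e^{-(\kappa L/2-4)\delta}\le1-\frac1N.$$
Thus $z\in G$, and the excess $t$ has at least doubled. After finitely many repetitions the deficit reaches $2$.

*Step 3: if $x\in G$ and $t=d_*-d(x)\ge\delta$, then $x$ converges to a fixed point of type $FP_1$.* Here $t\le2\eta\le1/4$. By (11) and (13),
$$z_j\le1-z_1\le\frac\sigma Ne^{-\kappa Lt/2}\qquad(j\ge2).$$
Hence $g(z)\ge1-\eta$. As $\sigma\ge3/4$, we also get
$$1+d(z)=(1-z_1)+\sum_{j\ge2}z_j\le\sigma e^{-\kappa Lt/2}\le\frac\sigma{1+8t}\le\sigma-2t.$$
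So $t$ at least doubles while the even iterates remain in $G$. Consequently some even iterate $\tilde z$ satisfies $g(\tilde z)\ge1-\eta$ and $d(\tilde z)<-\eta$.

Let $p=(1,0,\dots,0)$ and $K=\{x\in Q:\|x-p\|_1\le\eta\}$. By (2), (4) and (12),
$$\|F(\tilde z)-p\|_1\le e^{-\lambda\eta}+Ne^{-\lambda(1-\eta)}\le\eta,$$
so the trajectory enters $K$. On the convex set $K$, the first input is at least $1-\eta$ and all other inputs are at most $-(1-\eta)$. Therefore $F(K)\subset K$, and the $\ell^1$ operator norm of the Jacobian is at most $N\lambda e^{-\lambda(1-\eta)}<1$. By Banach's theorem, the trajectory converges to the unique fixed point in $K$. By symmetry, its last $N-1$ coordinates are equal.

*Step 4: the rest of the cube.* Let $Z=\{x\in Q:d+g\le1-\eta/2\}$ and take $x\notin Z$. If $d(x)\le\eta/2$, then $x\in G$. If $d(x)\ge2$, then $x$ synchronizes by Theorem 4.

Suppose that $\eta/2<d(x)<2$. Then $1-\eta/2<S(x)<4$. At most $4/\eta$ coordinates exceed $\eta$, and their inputs are at most $-\eta/2$. All other inputs are at most $-(1-3\eta)$. By (12), $\lambda S(F(x))\to0$ uniformly. So (2) gives $d(F^2(x))\ge(N-1)/3-1\ge2$, and $x$ synchronizes.

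Combining this with Steps 2 and 3, we find
$$\operatorname{vol}\{d\le d_*-\delta\}-\operatorname{vol}Z\ \le\ V_1\ \le\ V\ \le\ \operatorname{vol}\{d\le d_*+\delta\}+\operatorname{vol}Z.$$
By Lemma 4 and $N\delta\to0$, both volumes $\operatorname{vol}\{d\le d_*\pm\delta\}$ are asymptotic to $\sigma^N/(N-1)!$. By the same lemma, $\operatorname{vol}Z\le N^3(1-\eta/2)^{N-2}/(N-1)!$. This is negligible because $\sigma\to1$. ∎

### 5.3. The Optimal Parameter

Before optimizing, we need an upper bound in the range between Theorems 5 and 6.

**Lemma 5.** *If $N$ is sufficiently large and $L<\lambda\le3L/2$, then $V(N,\lambda)\le N^3/(N-1)!$.*

**Proof.** By Lemma 4, it suffices to show that every $x$ with $d(x)>0$ and $d(x)+g(x)>1$ synchronizes. Let $y=F(x)$.

If $d(x)\ge1/4$, then $r(y)\le e^{-\lambda/4}\le1/(2\lambda)$, and Lemma 3 applies.

Otherwise $g(x)>3/4$. The leader's input is negative and all other inputs are below $-3/2$, so
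$$\lambda S(y)\le\frac\lambda2+\lambda Ne^{-3\lambda/2}\le\frac{3L}4+1.$$
By (2), $d(F(y))\ge(N-1)/(1+eN^{3/4})-1\ge2$, and Theorem 4 applies. ∎

Let $w=0.27846\ldots$ be the solution of $we^w=1/e$, and put
$$c_*=1+\frac1w=4.59112\ldots$$
On $[1/2,2]$, the function $\Phi(\sigma)=(\sigma-1)\ln(N/\sigma)$ has derivative $L+O(1)$. For large $N$, the equation $\Phi(\sigma)=w$ therefore has a unique solution there, namely $\sigma_N=1+w/L+O(L^{-3})$.

**Theorem 7.** *As $N\to\infty$,*
$$\sup_{\lambda>0}V_1(N,\lambda)\sim\sup_{\lambda>0}V(N,\lambda)\sim\frac{\sigma_N^N}{(N-1)!}=\frac1{N!}\exp\Big((w+o(1))\frac N{\ln N}\Big).$$
*Both suprema are attained up to a factor $1+o(1)$ at $\lambda=c_*\ln(N/\sigma_N)$. Conversely, every sequence $\lambda_N$ that attains at least a fixed positive fraction of either supremum satisfies*
$$\lambda_N=c_*\ln N+O(1/\ln N).\tag{14}$$

**Proof.** We have $c^2\varphi'(c)=c/(c-1)-\ln(c-1)$. This expression has negative derivative, and it vanishes at $c_*$ because $1+w+\ln w=0$. Thus $\varphi$ increases on $(1,c_*)$ and decreases afterwards. Moreover, $\varphi(c_*)=w$ and $\varphi''(c_*)<0$.

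For $\lambda\ge3L/2$, apply Theorem 6 with $\varepsilon=1/2$. Equation (10) reads $\Phi(\sigma)=\varphi(c)$. Hence $\sigma\le\sigma_N$, with equality at $\lambda=c_*\ln(N/\sigma_N)$.

For $\lambda\le3L/2$, Theorem 5 and Lemma 5 give $V\le N^3/(N-1)!$. This is negligible compared with $\sigma_N^N/(N-1)!$. The first two assertions follow.

Suppose that $\lambda_N$ attains a fixed positive fraction of either supremum. Then $\lambda_N\ge3L/2$ for large $N$, and $(\sigma/\sigma_N)^N$ is bounded away from zero. So $\sigma_N-\sigma=O(1/N)$, and
$$w-\varphi(c)=\Phi(\sigma_N)-\Phi(\sigma)=O(L/N).$$
The shape of $\varphi$ now gives $c=c_*+O(\sqrt{L/N})$. Since $\lambda_N=c\,(L-\ln\sigma)$ and $\ln\sigma=O(1/L)$, we obtain (14). ∎

By (10), $\sigma\to1$ when $\lambda\to\infty$ with $N$ fixed. For large $N$, an arbitrarily steep sigmoid thus gives $V\sim1/(N-1)!$. The optimal one is better by the factor $\exp\big((w+o(1))N/\ln N\big)$.

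## 6. Relation to Decision

Decision neuron $i$ receives $2x_i-S(x)$ from the positive neurons. It also receives weight $-1$ from its negative neuron and weight $1/2$ from each of its $b_i$ boundary neurons. The negative and boundary neurons converge to a common value $\nu>0$ [4].

Along a synchronizing trajectory, the difference between the inputs of decision neurons $i$ and $j$ therefore tends to $\nu(b_i-b_j)/2$, independently of the object. This mechanism was pointed out in [5]. If several classes share the largest $b_i$, the tie is broken by differences that tend to zero.

Our results measure how often this happens. Suppose that one class has strictly the most boundary connections. Then it is the eventual decision for all initial positive activations outside a set of volume at most $3^N/(N-1)!$, for any $\lambda$. For $N=20$ this volume is below $3\cdot10^{-8}$.

Activations computed from data need not be uniformly distributed, but two conclusions extend beyond that assumption.

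First, for $N\ge8$, Theorem 4 shows that every object with $S(x^0)\ge4$ synchronizes. This can be checked before any iteration.

Second, let the initial activations be independent with a fixed positive Lipschitz density $\rho$ on $[0,1]$. For $N\ge8$, a vector that does not synchronize has $S<4$, so
$$\Big|\sum_i\ln\rho(x_i)-N\ln\rho(0)\Big|\le4\operatorname{Lip}(\ln\rho).$$
The probability of keeping a winner is then within constant factors of $\rho(0)^NV(N,\lambda)$. By Theorem 7, the best parameter again satisfies (14), whatever $\rho$ is.

## 7. Conclusions and Future Work

Tuning the sigmoid cannot prevent the loss of the winner observed in [5]. For large $\lambda$, the positive neurons support about $e^\lambda$ classes. For large $N$, the best parameter is about $4.591\ln N$, and even then the proportion of initial vectors that keep a winner is only $e^{o(N)}/N!$. A network for many classes therefore needs another remedy, such as normalized initial activations, different weights or early stopping.

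Theorems 3 and 4 and parts (a) and (b) of Theorem 5 have explicit hypotheses. Theorems 6 and 7 are asymptotic and do not determine the best parameter for a particular small $N$. Explicit error bounds would be useful for that purpose. It also remains open to find an asymptotic formula for $V$ in the window $\lambda=\ln N+O(1)$, where the basin of the winner first acquires positive volume.
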